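# Optimal Preconditioners of a Given Elimination Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a condition number can be reached by a symmetric positive definite preconditioner whose entries, sparsity pattern and ordering are all free, but which must be cheap to factor by Cholesky elimination. Cost is counted from the pattern, without cancellation. For the Dirichlet Laplacian on a cubic grid of any fixed dimension $d\ge2$, we answer this up to constant factors for every bandwidth, maximum column count, fill and operation count. In two dimensions the best tridiagonal preconditioner over all orderings has condition number of order $h^{-4/3}$, and no pattern with linear fill gives a bounded condition number. For any bounded-degree graph Laplacian with comparable weights and one node fixed, a preconditioner of the same size with condition number $\kappa$ saves at most a factor $O(\kappa^2)$ in fill and $O(\kappa^3)$ in work. For arbitrary diffusion coefficients in two and three dimensions, we find the worst-case cost up to logarithmic factors.

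## 1. Introduction.

Many preconditioners for a matrix $A$ are obtained by choosing a matrix $M$ whose sparsity pattern makes elimination cheap, and then factoring $M$ exactly. Diagonal, line and block preconditioners are of this kind, as are Vaidya's augmented spanning trees [1] and Gremban's support trees [6]. Two quantities govern such a method:

1.) the cost of factoring $M$ and solving with its factors; and

2.) the ratio $\kappa(M^{-1}A)$ of the extreme eigenvalues of $M^{-1}A$, whose square root controls the usual bound on the number of Chebyshev or conjugate gradient steps.

Greenbaum and Rodrigue [5] fixed a pattern and minimized the second quantity numerically, in order to learn which forms of matrix are capable of being good preconditioners. For the 5-point Laplacian in its natural ordering, they conjectured that tridiagonal preconditioners cannot improve on the order $h^{-2}$, and they saw the same order with somewhat wider bands. Here we optimize the pattern and the ordering along with the entries, and prescribe only the cost.

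Throughout, $A$ and $M$ are real symmetric positive definite matrices indexed by a set $V$ of $n$ points. Given an ordering, the *filled graph* of $M$ joins $i<j$ when the graph of $M$ has a path from $i$ to $j$ whose interior vertices are numbered below $i$. This is the pattern of the Cholesky factor when cancellation is ignored [14]. Vertex $j$ and its higher neighbors in the filled graph form a clique $K_j$. With $c_j=|K_j|$, the *width*, *fill* and *work* are

$$\omega=\max_j c_j,\qquad F=\sum_j c_j,\qquad W=\sum_j c_j^2 .$$

We call $W+F\sqrt{\kappa(M^{-1}A)}$ the *total cost*. It is the standard estimate for factoring $M$ and iterating to a fixed accuracy.

A preconditioner is *ordinary* if $M$ itself is factored. In an *extended* preconditioner, $M$ is the Schur complement on $V$ of a positive definite matrix $\tilde M$, which may have auxiliary unknowns. Then $\tilde M$ is factored, in any ordering, and $\omega,F,W$ refer to $\tilde M$.

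For the Dirichlet Laplacian on a grid with $N\approx h^{-1}$ points per side, Theorems 2 and 3 give the optimal trade-off for each measure of cost. Table 1 lists some cases. Theorem 1 gives a lower bound for general meshes with comparable weights and one node fixed. Theorem 4 treats arbitrary coefficients on two- and three-dimensional grids.

| Quantity minimized | 2-D ordinary | 2-D extended | 3-D ordinary | 3-D extended |
|---|---|---|---|---|
| $\kappa$, tridiagonal in some ordering | $N^{4/3}$ | – | $N^{8/5}$ | – |
| $\kappa$, graph a forest | $N\sqrt{\log N}$ | $N$ | $N^{4/3}$ | $N$ |
| $\kappa$, with $W=O(n)$ | $N^{1/3}\log N$ | $N^{1/3}$ | $N$ | $N^{1/2}$ |
| $\kappa$, with $F=O(n)$ | $\sqrt{\log N}\log\log N$ | $\sqrt{\log N}$ | $N^{1/2}$ | $N^{1/4}$ |
| total cost | $n^{15/14}(\log n)^{3/7}$ | $n^{15/14}$ | $n^{8/7}$ | $n^{14/13}$ |

*Table 1. Exact Orders of the Optimum over All Patterns, Orderings and Entries.*

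We need two lemmas. Assume from now on that $A$ has off-diagonal entries $-\rho_{xy}\le0$ and row sums $r_x\ge0$, so that

$$E(u)=u^TAu=\sum_{\text{edges }xy}\rho_{xy}\,(u(x)-u(y))^2+\sum_x r_xu(x)^2 .$$

If $\kappa(M^{-1}A)\le\kappa$, then

$$v^TMv=u^TMu\quad\text{implies}\quad E(v)\le\kappa E(u). \tag{1.1}$$

Both lemmas obtain $v$ from $u$ by changing signs. This device goes back to Forsythe and Straus [3], and its block form to Eisenstat, Lewis and Schultz [2].

**Lemma 1.** Let $\kappa(M^{-1}A)\le\kappa$, and let $u$ vanish on $X\subset V$. Delete $X$ from the graph of $M$. Then

$$\sum\rho_{xy}\,(u(x)^2+u(y)^2)\le\kappa E(u),$$

where the sum is over the edges of $A$ whose ends lie in different components.

*Proof:* Form $v$ by multiplying $u$ by an independent random sign on each component. Then $v^TMv=u^TMu$, and the expectation of $E(v)$ is at least the stated sum. Apply (1.1). □

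**Lemma 2.** Let $M$ be an extended preconditioner with $\kappa(M^{-1}A)\le\kappa$. Delete a set $X$ from the graph of $\tilde M$, let $U$ be a union of components, and put $S=U\cap V$. Suppose that $\phi_1,\dots,\phi_r\in\mathbb R^V$ have disjoint supports and $E(\phi_i)\le\alpha$. Suppose also that, for each $i$, the edges of $A$ between $S$ and $V\setminus S$ with $\phi_i=1$ at both ends have total weight greater than $\kappa\alpha/2$. Then $|X|\ge r$.

*Proof:* A positive definite matrix $B$ in $2\times2$ block form satisfies $(B^{-1})_{12}=-B_{11}^{-1}B_{12}(B^{-1})_{22}$. Thus inversion preserves the rank of the off-diagonal block. The block of $\tilde M$ coupling $U$ to its complement has rank at most $|X|$, and $M^{-1}$ is a principal submatrix of $\tilde M^{-1}$. Hence the block $M_{V\setminus S,S}$ has rank at most $|X|$.

If $|X|<r$, there is a combination $u=\sum a_i\phi_i$ with $\sum a_i^2=1$ and $M_{V\setminus S,S}\,u_S=0$. Let $v=u$ on $S$ and $v=-u$ elsewhere. Then $v^TMv=u^TMu$ and $E(v)>2\kappa\alpha$. Since an edge meets at most two supports, $E(u)\le2\alpha$. This contradicts (1.1). □

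## 2. Results for General Meshes.

The case $M=A$ is classical. Put $g(s)=\log_2(2s)$ if $d=2$, and $g(s)=1$ if $d\ge3$.

**Theorem (George [4]; Lipton, Rose & Tarjan [11]).** The $d$-dimensional grid of side $m$ has an ordering with

$$\omega=O(m^{d-1}),\qquad F=O(m^{2d-2}g(m)),\qquad W=O(m^{3d-3}).$$

A planar graph with $r\ge 2$ vertices has an ordering with $F=O(r\log r)$ and $W=O(r^{3/2})$.

For the square grid no ordering does better [4,7]. Those lower bounds rely on knowing the graph that is eliminated, whereas the graph of a preconditioner need not resemble that of $A$.

For $M\ne A$, most known results are upper bounds. Vaidya's method has total cost $O(n^{6/5})$ on planar graphs [1], which Spielman and Teng [15] reduced to $n^{9/8+o(1)}$. Gremban's extended trees give $\kappa=O(N\log N)$ on grids [6]. In Section 4 we use the following result.

**Theorem (Spielman & Teng [16]).** Let the graph of $A$ be connected with $O(n)$ edges, and let $\kappa\ge1$. There is an $M$ with $\kappa(M^{-1}A)\le\kappa$ whose graph consists of a spanning tree of the graph of $A$ and at most $(n/\kappa)\log^{O(1)}n$ further edges of that graph.

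The closest lower bound known to us is due to Miller and Richter [13]. They show that spanning tree preconditioners for the square mesh have condition number nearly linear in $n$, and they extend this to spanning subgraphs. The bounds below restrict neither the positions nor the signs of the entries of $M$.

We use one property of filled graphs. Let $D_j$ be the component containing $j$ of the filled graph restricted to $\{1,\dots,j\}$. By the path description of fill, every neighbor of $D_j$ outside $D_j$ lies in $K_j$. Consequently,

$$\text{each component of } D_j\setminus\{j\}\text{ is a component of the filled graph with }K_j\text{ deleted.} \tag{2.1}$$

The first theorem converts a cheap preconditioner into a cheap ordering for $A$ itself.

**Theorem 1.** Suppose that every edge of $A$ has $\rho_{xy}\ge1$, that every diagonal entry is at most $\Delta$, and that $\sum_x r_x\le\Delta$. Let $M$ be an ordinary preconditioner with $\kappa(M^{-1}A)\le\kappa$ and costs $\omega,F,W$. Put $\lambda=14\Delta\kappa$. Then $A$ has an ordering whose width, fill and work are at most

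$$\lambda\,\omega,\qquad \lambda^2F,\qquad \lambda^3W .$$

*Proof:* Let $G$ be the filled graph of $M$. If $G$ is disconnected, join vertex $n$ to the last vertex of every other component. This causes no further fill and only changes some $c_j$ from 1 to 2. Below, $G$ and $c_j$ include this change.

Say that a nonempty set $X$ *cuts* an edge of $A$ unless both ends of the edge lie in one component of $G-X$. At most $\Delta|X|$ edges touch $X$. The indicator $u$ of $V\setminus X$ has $E(u)\le\Delta(|X|+1)$, so by Lemma 1 at most $\kappa\Delta|X|$ other edges are cut. With $\Lambda=2\Delta\kappa$,

$$X\text{ cuts at most }\Lambda|X|\text{ edges of }A. \tag{2.2}$$

Define the *level* of an edge of $A$ to be the least $j$ such that its ends lie in one component of $G$ restricted to $\{1,\dots,j\}$. That component is then $D_j$. By (2.1), $K_j$ cuts every edge of level at least $j$ that has an end in $D_j$. Let $j(x)$ be the maximum of the number of $x$ and the levels of the edges at $x$, so that $x\in D_{j(x)}$. Reorder $A$ by increasing $j(x)$, breaking ties arbitrarily, and let $c'_x$ be its column counts.

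Fix $x$ and put $j=j(x)$. If $z\in D_j$ and $j(z)\le j$, then all neighbors of $z$ in the graph of $A$ lie in $D_j$. A path in that graph from $x$ through vertices preceding $x$ therefore stays in $D_j$. So every entry $y$ of column $x$ has $y\in D_j$ and $j(y)\ge j$. Such a $y$ is either $j$ or an end of an edge cut by $K_j$. By (2.2),

$$c'_x\le1+2\Lambda c_j\le3\Lambda c_{j(x)}. \tag{2.3}$$

Next let $q_y=\max\{c_j: y\in K_j\}$, and let $Y_w=\{y:q_y>w\}$. Thus $Y_w$ is the union of the $K_j$ with $c_j>w$. If $c_{j(x)}>w$, then either $x=j(x)\in Y_w$, or $x$ is an end of an edge cut by $K_{j(x)}$ and hence by $Y_w$. By (2.2) there are at most $3\Lambda|Y_w|$ such $x$. Since this holds for every $w$, we have, for $p=1,2$,

$$\sum_x c_{j(x)}^p\le3\Lambda\sum_y q_y^p .$$

The last sum is at most the number of $(p+1)$-tuples of vertices, with repetition allowed, that lie in a clique of $G$. A tuple of this kind with least entry $j$ lies in $K_j$, so their number is at most $(p+1)\sum_jc_j^p$. Together with (2.3), this gives

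$$\sum_x (c'_x)^p\le(p+1)(3\Lambda)^{p+1}\sum_jc_j^p .$$

Allowing for the initial doubling of some $c_j$, the three costs are at most $12\Delta\kappa\,\omega$, $144(\Delta\kappa)^2F$ and $2592(\Delta\kappa)^3W$. □

The hypotheses hold, after scaling, for the Laplacian of any connected mesh of bounded degree, with comparable weights and one node fixed. On such a mesh, an ordinary preconditioner with bounded condition number is as expensive to factor as $A$, up to a constant. Section 3.4 shows that none of the three powers of $\kappa$ can be lowered.

We also record a standard separator argument, in the form needed later.

**Lemma 3.** Let $\mu$ vertices of a filled graph be marked, and let $a,w>0$. By deleting all $j$ with $c_j>w$, and at most $w\mu/a$ further vertices, one can ensure that no component has more than $a$ marked vertices.

*Proof:* Delete all $j$ with $c_j>w$. Every induced subgraph of a filled graph is its own filled graph, so (2.1) applies to what remains. Take the first $j$ for which $D_j$ has more than $a$ marked vertices, and delete $K_j$, which has at most $w$ vertices. The components of $D_j\setminus\{j\}$ are now detached, and each has at most $a$ marked vertices. Set them aside and repeat. Each step disposes of more than $a$ marked vertices, so there are at most $\mu/a$ steps. □

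## 3. Results for the $(2d+1)$-Point Laplacian.

Let $V=\{1,\dots,N\}^d$ and $n=N^d$, with $d\ge2$ fixed. Extend vectors by zero outside $V$. In this section $A$ is the Dirichlet Laplacian, so $E(u)$ is the sum of $(u(x)-u(y))^2$ over all edges of $\mathbb Z^d$. The letters $c,C$ denote positive constants depending only on $d$, and $\asymp$ means equality up to such constants.

We may assume that $N$ is a power of 2. Indeed, deleting the grid unknowns outside a subcube, from both $A$ and $M$ (or $\tilde M$), gives a preconditioner for the subcube. No condition number, bandwidth or cost increases, and the orders claimed below change only by constants when $N$ is doubled. For bounded $N$ the claims are trivial.

Let $B\subset V$ be a box with sides between $s$ and $3s$. Write $u_B$ for the mean over $B$, $E_B$ for the energy of the edges inside $B$, and $\partial B$ for the points of $B$ with a neighbor outside it. We use the standard discrete Poincaré, Sobolev and trace inequalities

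$$\sum_B(u-u_B)^2\le Cs^2E_B(u),\qquad \sum_Vu^2\le CN^2E(u), \tag{3.1}$$

$$(u(x)-u(y))^2\le Cg(s)E_B(u)\qquad(x,y\in B), \tag{3.2}$$

$$\sum_{\partial B}u^2\le C\Big(s^{-1}\sum_Bu^2+sE_B(u)\Big). \tag{3.3}$$

For $d=2$, (3.2) is the estimate underlying hierarchical bases [17]. For $d\ge3$ it follows from (3.1) by comparing means over shrinking boxes. Summing over the dyadic cubes $B$ of side $L$, we obtain

$$\sum_B\sum_{\partial B}u^2\le C\,T(L)\,E(u),\qquad T(L)=\begin{cases}N^2/L,&L<N,\\ 1,&L=N.\end{cases} \tag{3.4}$$

The case $L=N$ uses only the edges leaving $V$.

We also use the familiar method of counting paths. Join each ordered pair of points of $B$ by the path that corrects the coordinates one at a time. Then

$$\text{each path has at most }Cs\text{ edges, and each point or edge lies on at most }Cs^{d+1}\text{ paths.} \tag{3.5}$$

In particular, suppose the points of $B$ are labelled and a fixed fraction of the pairs have different labels. Then at least $cs^{d-1}$ edges of $B$ have differently labelled ends.

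Finally, let $V'$ be the central cube of side $N/2$. Fix a vector $\psi$ with $0\le\psi\le1$, $\psi=1$ on $V'$, and $E(\psi)\le CN^{d-2}$.

### 3.1. Tridiagonal and Banded Preconditioners.

**Theorem 2.** Let $1\le b\le N^{d-1}$ be an integer. Over all orderings $\pi$ of $V$, and all $M$ with $M_{xy}=0$ whenever $|\pi(x)-\pi(y)|>b$,

$$\inf\kappa(M^{-1}A)\asymp\min\left\{\left(\frac{N^{2d-2}}{b}\right)^{2/(2d-1)},\ \left(\frac{N^{d-1}}{b}\right)^2\right\}.$$

*Proof:* Put $L_0=\min\{N,(bN)^{2/(2d-1)}\}$. The claimed order equals $(L_0^{d-1}/b)^2$, which is at least 1.

*Lower bound.* Scale $M$ so that $A\preceq M\preceq\kappa A$. Let $v_\theta(x)=e^{i\theta\pi(x)}\psi(x)$ and $f(\theta)=v_\theta^*Mv_\theta$. Then $f$ is an even trigonometric polynomial of degree at most $b$, and $0\le f\le4d\kappa n$. Bernstein's inequality gives $|f''|\le4d\kappa nb^2$. Since $f'(0)=0$,

$$f(\theta)\le\kappa E(\psi)+2d\kappa nb^2\theta^2\le C\kappa N^{d-2}\qquad\text{for }0\le\theta\le\frac1{bN}.$$

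On the other hand, $f(\theta)\ge v_\theta^*Av_\theta$. This is at least the sum of $2-2\cos\theta(\pi(x)-\pi(y))$ over the edges in $V'$. Averaging over the stated range of $\theta$ gives

$$\sum_{\text{edges }xy\text{ in }V'}\min\left\{1,\frac{(\pi(x)-\pi(y))^2}{(bN)^2}\right\}\le C\kappa N^{d-2}. \tag{3.6}$$

Divide $V'$ into cubes of side $s$, a power of 2 with $2\le s\le N/4$. In each cube, at least half of the ordered pairs have $|\pi(x)-\pi(y)|\ge s^d/8$. Consider the terms of (3.6) along the path joining such a pair. Either one of them equals 1, or by the Cauchy–Schwarz inequality their sum is at least $cs^{2d-1}/(bN)^2$. By (3.5), the cube contributes at least $cs^{d-1}\min\{1,s^{2d-1}/(bN)^2\}$ to (3.6). Summing over the cubes,

$$\kappa\ge c\min\{N^2/s,\ s^{2d-2}/b^2\}.$$

The choice $s\asymp L_0$ gives the lower bound.

*Upper bound.* Let $L$ be the largest power of 2 not exceeding $L_0$. Choose a power of 2, $H\le L$, so that $\beta=(L/H)^{d-1}$ is as large as possible subject to $\beta\le b$. Then $q=H^{d-1}\asymp L_0^{d-1}/b$.

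Cut $V$ into *tubes* of size $L\times\dots\times L\times N$, and cut each tube into $\beta$ *columns* of size $H\times\dots\times H\times N$. In one column, take a Hamiltonian path of the cross-section and traverse it forward and backward in alternate layers. This gives a Hamiltonian path of the column. Copy it to the other columns of the tube by reflection across their common faces. Adjacent points in different columns of a tube then have the same position on their paths. Define

$$u^TMu=q^2\sum_{\text{path edges}}(u(x)-u(y))^2+\sum_{\substack{\text{edges joining two}\\ \text{columns of a tube}}}(u(x)-u(y))^2+\sum_{\text{tubes }B}\sum_{\partial B}u^2 .$$

Number the tubes one after another. Within a tube, order the points first by position on the path and then by column. The half-bandwidth is at most $\beta\le b$.

The ends of a grid edge inside a column are fewer than $2q$ steps apart on its path. Each path edge lies between the ends of at most $4dq$ such grid edges. By the Cauchy–Schwarz inequality, the energy inside the columns is therefore at most $8d$ times the first term. For edges leaving a tube, use $(u(x)-u(y))^2\le2u(x)^2+2u(y)^2$. Hence $E(u)\le Cu^TMu$.

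Conversely, (3.4) gives $u^TMu\le C(q^2+T(L))E(u)$. The definition of $L_0$ gives $T(L)\le Cq^2$, so $\kappa(M^{-1}A)\le Cq^2$. □

For $d=2$ and $b=1$ the preconditioner is very simple. Cut the square into strips of width about $N^{2/3}$, and number each strip back and forth across its width. Give consecutive points of a strip a coupling of weight about $N^{4/3}$, and add 1 to the diagonal along the boundary of each strip. This tridiagonal matrix has $\kappa=O(h^{-4/3})$. For the natural ordering, (3.6) gives $\kappa\ge ch^{-2}$, as conjectured in [5], so the renumbering is essential.

### 3.2. Preconditioners Made of Trees and a Coarse Grid.

Define

$$\Phi(s)=s^{d-1}g(s)\ \text{ in the ordinary case},\qquad \Phi(s)=s\ \text{ in the extended case}.$$

The next construction attaches a tree of Gremban's type [6] to each node of a coarse grid. Koutis and Miller [9] attach stars to a quotient graph in a similar way. The factor $(H/s)^{1/2}$ in our weights avoids the loss of a logarithm.

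**Lemma 4.** Let $H\le L\le N$ be powers of 2. In each of the two cases there is a preconditioner with

$$\kappa(M^{-1}A)\le C_1\,(\Phi(H)+T(L)),$$

where $C_1\ge1$ depends only on $d$. Its graph has at most $2n$ vertices and consists of $(N/L)^d$ disjoint grids of side $L/H$, with a tree attached to each grid vertex.

*Proof:* Call the dyadic cubes of side $H$ *cells*, and those of side $L$ *blocks*. Give every dyadic cube $Q$ of side at most $H$ a value $z_Q$. In the ordinary case, $z_Q$ is the value of $u$ at the lowest corner of $Q$. In the extended case, $z_{\{x\}}=u(x)$ and every other $z_Q$ is an auxiliary unknown. Let $Q^+$ be the parent of $Q$, and define

$$\mathcal M=\sum_{s=1,2,4,\dots<H}\Big(\frac Hs\Big)^{1/2}s^{d-1}\sum_{Q\text{ of side }s}(z_Q-z_{Q^+})^2+H^{d-1}\sum_{Q\sim Q'}(z_Q-z_{Q'})^2+H^{d-1}{\sum_Q}'z_Q^2 .$$

The second sum is over cells of one block that share a face. The third is over cells that meet the boundary of their block. This form is positive definite and has the stated graph. It equals $u^TMu$ in the ordinary case. In the extended case, $u^TMu$ is its minimum over the auxiliary unknowns.

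We first show that $E(u)\le C\mathcal M$ for all $z$. Given a grid edge $xy$, expand $u(x)-u(y)$ along the two chains of dyadic cubes containing $x$ and $y$. Stop when the chains meet or reach cells. In the latter event one more term remains: the difference of two cell values, or a single cell value if $y\notin V$. Apply the Cauchy–Schwarz inequality with the weights $(H/s)^{1/2}$, whose reciprocals have a bounded sum. A term belonging to a cube of side $s$ occurs only for the $2ds^{d-1}$ edges leaving that cube. For cells in different blocks, use $(z_Q-z_{Q'})^2\le2z_Q^2+2z_{Q'}^2$. Summation over the edges gives $E(u)\le C\mathcal M$.

For the other direction, take $z_Q=u_Q$ in the extended case. Suppose $Q$ has side $s$, and $Q'$ is its parent or a cube of the same size sharing a face with it. Then

$$s^{d-1}(z_Q-z_{Q'})^2\le C\Phi(s)E_{Q\cup Q'}(u),$$

by (3.2) in the ordinary case and by (3.1) in the extended case. Since $\Phi(s)\le(s/H)\Phi(H)$, the first two sums of $\mathcal M$ are at most $C\Phi(H)E(u)$.

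If a cell $Q$ has a face $\Gamma$ in the boundary of its block, then

$$H^{d-1}z_Q^2\le2\sum_\Gamma u^2+2\sum_\Gamma(u-z_Q)^2\le2\sum_\Gamma u^2+C\Phi(H)E_Q(u).$$

The last step uses (3.2) in the ordinary case, and (3.3) with (3.1) in the extended case. Now (3.4) bounds the third sum by $C(T(L)+\Phi(H))E(u)$. □

### 3.3. Preconditioners of Arbitrary Pattern.

Up to constants, no other pattern improves on this family.

**Theorem 3.** Consider either the ordinary or the extended preconditioners, and let $1\le\kappa\le N^2$. Define $H\ge1$ by $\Phi(H)=\kappa$, and put

$$L=\min\{N,N^2/\kappa\},\qquad m=\max\{1,L/H\}.$$

Over all patterns, orderings and entries with $\kappa(M^{-1}A)\le\kappa$,

$$\min\omega\asymp m^{d-1},\qquad \min F\asymp n+(N/L)^d\,m^{2d-2}g(m),\qquad \min W\asymp n+(N/L)^d\,m^{3d-3}.$$

One preconditioner attains all three orders.

For $\kappa\le N$, this says that the least cost is that of nested dissection on a grid coarsened by the factor $H$, apart from a term of order $n$. The price of that coarsening is $\kappa\asymp H\log 2H$ in two dimensions and $\kappa\asymp H^2$ in three. With auxiliary unknowns it is $\kappa\asymp H$ in every dimension.

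The lower bounds rest on the following lemma, which says that the graph of a good preconditioner is hard to break into small pieces.

**Lemma 5.** There are constants $C_0\ge8$ and $c_0>0$ with the following property. In the setting of Theorem 3, let $s$ be a power of 2 with $C_0H\le s\le L/C_0$. Suppose that deleting $X$ from the graph of $M$ (or $\tilde M$) leaves at most $s^d/16$ grid points in each component. Then

$$|X|\ge\frac{c_0\,n}{sH^{d-1}} .$$

*Proof:* Divide $V'$ into cubes of side $s$.

*Ordinary case.* Label the points by their components, giving each point of $X$ a label of its own. In every cube at least half of the pairs have different labels. By (3.5), at least $cn/s$ edges in $V'$ have differently labelled ends.

Put $R=\sqrt H$ if $d=2$, and $R=1$ otherwise. For $x\in X$ define

$$\eta_x(y)=\min\left\{1,\frac{\log(1+\|y-x\|_\infty)}{\log(1+R)}\right\}.$$

This function vanishes at $x$ and differs from 1 at no more than $CR^d\le CH^{d-1}$ points. Summing over the shells around $x$ shows that its energy on $\mathbb Z^d$ is at most $C/g(H)$.

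Let $u$ be the pointwise minimum of $\psi$ and all the $\eta_x$. The energy of a minimum is at most the sum of the energies, so

$$E(u)\le CN^{d-2}+C|X|/g(H).$$

All but $CH^{d-1}|X|$ of the edges counted above have $u=1$ at both ends. Those edges join different components. Since $\kappa=H^{d-1}g(H)$, Lemma 1 gives

$$cn/s\le C\kappa N^{d-2}+CH^{d-1}|X| .$$

Here $\kappa N^{d-2}\le n/L\le n/(C_0s)$. For large $C_0$ the first term on the right can be absorbed on the left, and the claim follows.

*Extended case.* Now $H=\kappa$. We may assume $|X|\le|V'|/4$, since otherwise the claim is clear. Then at least half of the cubes $P$ contain $\nu_P\ge s^d/2$ points outside $X$.

Put each component into $U$ independently with probability $1/2$, and let $S=U\cap V$. For one of these cubes, $|S\cap P|$ has mean $\nu_P/2$ and variance at most $\nu_Ps^d/64$. By Chebyshev's inequality it lies between $\nu_P/4$ and $3\nu_P/4$ with probability at least $1/2$. We can therefore fix $U$ so that at least a quarter of the cubes are *balanced*, meaning that $S$ and its complement each occupy at least $1/8$ of the cube.

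Let $t$ be a power of 2 with $C_2\kappa\le t<2C_2\kappa$, where $C_2\ge1$ is chosen below. Taking $C_0\ge4C_2$ ensures that $2t\le s$. Divide a balanced cube $P$ into subcubes $Q$ of side $t$, and write $3Q$ and $5Q$ for their concentric enlargements. Call $Q$ *mixed* if $3Q\cap P$ contains at least $t^d/16$ points of $S$ and at least $t^d/16$ points outside $S$.

At least $1/16$ of the subcubes have more than $t^d/16$ points in $S$. Likewise, at least $1/16$ have more than $t^d/16$ points outside $S$. On a path of subcubes from one of the first kind to one of the second, the last subcube of the first kind is mixed. Applying (3.5) to the array of subcubes shows that $P$ has at least $c(s/t)^{d-1}$ mixed subcubes. There are thus at least $cn/(st^{d-1})$ in all. We keep a fraction $5^{-d}$ of them for which the sets $5Q$ are disjoint. These sets lie in $V$.

For each subcube kept, let $\phi_Q$ equal 1 on $3Q$ and fall linearly to zero outside $5Q$. Then $E(\phi_Q)\le Ct^{d-2}$. By (3.5), at least $ct^{d-1}$ edges of $3Q\cap P$ join $S$ to its complement. The last two constants do not depend on $C_2$, so the hypothesis of Lemma 2 holds once $C_2$ is large. That lemma gives $|X|\ge cn/(st^{d-1})$, and $t\asymp H$. □

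*Proof of Theorem 3:* We begin with the upper bounds. If $\kappa<2C_1$, take $M=A$ and use nested dissection. Otherwise let $L'$ be the least power of 2 that is at least $\min\{N,2C_1N^2/\kappa\}$. Let $H'$ be the greatest power of 2 with $H'\le L'$ and $2C_1\Phi(H')\le\kappa$. Lemma 4, applied with $H'$ and $L'$, gives condition number at most $\kappa$. Moreover $L'\asymp L$ and $L'/H'\asymp m$.

Eliminate the trees from their leaves, which produces $O(n)$ columns with two entries each. Then apply nested dissection to each coarse grid. This gives all three upper bounds.

The lower bounds are trivial when $m$ is bounded, since $\omega\ge1$ and $W\ge F\ge n\ge(N/L)^d$. So let $m$ be large, and let $s$ be as in Lemma 5. Write $\nu(w)$ for the number of columns with $c_j>w$. Apply Lemma 3 with the grid points marked and $a=s^d/16$. Lemma 5 then gives

$$\nu(w)+\frac{16wn}{s^d}\ge\frac{c_0n}{sH^{d-1}} .$$

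For $w_s=(c_0/32)(s/H)^{d-1}$, this becomes

$$\nu(w_s)\ge16\,(N/s)^d\,w_s . \tag{3.7}$$

The largest admissible $s$ satisfies $s\asymp L$ and $w_s\asymp m^{d-1}$. For this $s$ we use

$$\omega>w_s,\qquad F\ge w_s\nu(w_s),\qquad W\ge w_s^2\nu(w_s).$$

Together with $W\ge F\ge n$, these give all the lower bounds except the logarithm in the fill when $d=2$. In that case the intervals $(w_s/2,w_s]$ are disjoint, and there are at least $c\log m$ admissible values of $s$. By (3.7),

$$F=\int_0^\infty\nu(w)\,dw\ge\sum_s\frac{w_s}2\,\nu(w_s)\ge c\,(N/H)^2\log m=c\,(N/L)^2m^2\log m .\qquad\square$$

### 3.4. Special Cases.

We now derive Table 1. Its first row is Theorem 2 with $b=1$.

A forest has an ordering with $\omega\le2$, so Theorem 3 forces $L\le CH$ when $\kappa\le N^2$. This gives $\kappa\ge c\,\Phi(\min\{N,N^2/\kappa\})$, and solving for $\kappa$ yields the lower bounds in the second row. Conversely, Lemma 4 with $H=L$ produces a forest. Choosing $\Phi(L)\asymp N^2/L$ attains these bounds.

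In the next two rows, $O(n)$ means at most a fixed, sufficiently large multiple of $n$, on which the constants may depend. By Theorem 3, the least $H$ that allows linear work has order $N^{1/3}$ for $d=2$ and $N^{1/2}$ for $d=3$. The least $H$ that allows linear fill has order $\sqrt{\log N}$ for $d=2$ and $N^{1/4}$ for $d=3$. The table lists $\Phi(H)$ for these values.

For the last row, choose $H_*$ so that $(N/H_*)^{3d-3}=n\sqrt{\Phi(H_*)}$. In all four cases $\Phi(H_*)\le N$, and the preconditioner of Theorem 3 for $\kappa=\Phi(H_*)$ has $F=O(n)$. Its total cost therefore has the order of this common value. Any preconditioner with a larger condition number has $F\sqrt\kappa\ge n\sqrt{\Phi(H_*)}$, and every other one has $W\ge c(N/H_*)^{3d-3}$. Solving for $H_*$ gives the entries shown.

Finally, the powers of $\kappa$ in Theorem 1 are sharp. Take $d=3$ and $L=N$ in the ordinary construction of Lemma 4. Remove from $E$ the edges leaving $V$, remove the third sum from $\mathcal M$, and add $u(x_0)^2$ to both forms for one point $x_0$. The resulting $A$ satisfies the hypotheses of Theorem 1 with $\Delta=7$, and the same estimates give $\kappa=O(H^2)$. Its pattern is unchanged, so its least costs have orders $N^2$, $N^4$ and $N^6$, by Theorem 3 with $\kappa=1$. For $H\le\sqrt N$, the preconditioner reduces these by factors of order at least $H^2$, $H^4$ and $H^6$.

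## 4. Results for Other Diffusion-Type Operators.

Let $A_\rho$ be the $(2d+1)$-point Dirichlet matrix for $-\nabla\cdot\rho\nabla$, with a positive weight $\rho_{xy}$ on each grid edge. If $\max\rho/\min\rho$ is bounded, condition numbers change by at most that factor, and Table 1 remains valid. Without such a bound the optimal exponents change.

**Theorem 4.** Let $d\in\{2,3\}$ and $1\le\kappa\le n$. Put

$$\omega_*=N/\sqrt\kappa\quad(d=2),\qquad \omega_*=\min\{N^2,N^3/\kappa\}\quad(d=3).$$

(a) There is a $\rho$, depending on $N$ and $\kappa$, for which every ordinary or extended preconditioner with $\kappa(M^{-1}A_\rho)\le\kappa$ has

$$\omega\ge c\,\omega_*,\qquad F\ge c\,(n+\omega_*^2),\qquad W\ge c\,(n+\omega_*^3).$$

(b) For every $\rho$, some ordinary preconditioner with $\kappa(M^{-1}A_\rho)\le\kappa$ has costs at most $\log^{O(1)}n$ times these orders.

*Proof:* A clique of size $\omega$ in the filled graph forces $F\ge\omega^2/2$ and $W\ge\omega^3/3$. In (a) it therefore suffices to bound $\omega$.

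Let $k_*=\min\{N,\sqrt{n/\kappa}\}$, so that $\omega_*=k_*^{d-1}$. Choose a power of 2, $k$, with $\epsilon k_*/2<k\le\epsilon k_*$, where $\epsilon$ is a small constant. We may assume $k\ge2$, since otherwise $\omega_*$ is bounded.

For $d=2$, let $G_0$ be the $k\times k$ grid. For $d=3$, let $G_0$ be a simple cubic bipartite graph with $3k^2$ vertices on each side and second eigenvalue at most $2\sqrt2$. Such graphs are obtained from $K_{3,3}$ by repeated 2-lifts [12]. In both cases, every set containing between a quarter and a half of the vertices has at least $ck^{d-1}$ boundary edges. This follows from (3.5) for the grid and from the spectral gap for the cubic graph.

We claim that $G_0$ can be drawn in a grid of side $Ck$, with its edges represented by internally disjoint paths of length at least $k^{d-2}$. For $d=2$ this is immediate. For $d=3$ we use a routing in the manner of Kolmogorov and Barzdin [8]. Place a $3k\times3k$ array of terminals, two units apart, on the bottom face, and another on the top face. Join the terminals of each row in consecutive groups of three to represent the vertices. The edges of $G_0$ prescribe a permutation of the array.

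By Hall's theorem, this permutation is a product of three that act within rows, within columns, and within rows. Each of these takes $O(k)$ rounds of disjoint exchanges of neighboring wires. Using the free space between the wires, one round takes a bounded number of layers. Adding layers if necessary makes every wire at least $k$ long, which proves the claim.

Magnify the drawing by an integer $s\asymp N/k$, so that it fits in $V$ with a margin of $s$. Around the midpoint of each magnified unit edge take a cube of side about $s/4$. These cubes are disjoint and meet no other magnified edges. Inside each, replace the straight segment by a zigzag with at least $cs^d$ edges. If $\epsilon$ is small enough, every edge $e$ of $G_0$ is now a path of length

$$\ell_e\ge cs^dk^{d-2}\ge cn/k^2\ge4\kappa .$$

Give the grid edges on this path the weight $\ell_e$. Give all remaining grid edges the weight $1/(2dn)$.

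Let $\phi_e$ equal 1 on the path of $e$, fall linearly to zero along the at most six adjacent paths, and vanish elsewhere. Each adjacent path contributes 1 to the energy, and the light edges together contribute at most 1. Thus $E(\phi_e)\le7$.

Now take any preconditioner with condition number at most $\kappa$. Mark the $\mu\asymp k^2$ vertices of $G_0$ in its filled graph. By Lemma 3 there is a set $X$, with $|X|\le4\omega$, whose deletion leaves at most $\mu/4$ marked vertices in each component. If $|X|>\mu/2$, we are done. Otherwise some union $U$ of components has between $\mu/4$ and $\mu/2$ marked vertices.

At least $ck^{d-1}$ paths then have exactly one end in $U$. Each contains an edge that leaves $U\cap V$ and has weight at least $4\kappa>7\kappa/2$. Since $G_0$ has bounded degree, a fixed fraction of the corresponding $\phi_e$ have disjoint supports. Lemma 2 gives $4\omega\ge|X|\ge ck^{d-1}$, which proves (a).

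Part (b) follows from the results quoted in Section 2. In the Spielman–Teng preconditioner, eliminate vertices of degree at most two for as long as possible. This costs $O(n)$ and leaves $r\le(n/\kappa)\log^{O(1)}n$ vertices. For $d=2$ the remaining graph is planar, and nested dissection gives the stated fill and work. The width bound follows from $W\ge\omega^3/3$, applied to that graph. For $d=3$ and $\kappa\ge N$, factor the remaining matrix as a dense one. For $d=3$ and $\kappa<N$, apply nested dissection to $A_\rho$ itself. □

**Corollary.** In the worst case over $\rho$, the least total cost is $n^{9/8}$ in two dimensions and $n^{9/7}$ in three, up to logarithmic factors. This holds with or without auxiliary unknowns.

*Proof:* Take $\kappa=n^{1/4}$ for $d=2$ and $\kappa=n^{4/7}$ for $d=3$. Then $\omega_*^3=n\sqrt\kappa$ is the stated power of $n$, and $\omega_*^2\le n$. Part (b) gives the upper bound. For the coefficient of part (a), a preconditioner either has condition number above $\kappa$, and so total cost at least $n\sqrt\kappa$, or has $W\ge c\,\omega_*^3$. □

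Thus the planar exponent $9/8$ of [15] cannot be improved within this cost model by any choice of pattern. In three dimensions, there are coefficients for which even a condition number of order $h^{-1}$ requires the full work $n^2$ of nested dissection, up to a constant.

## 5. Conclusions.

For the model problem, the best preconditioner of a given elimination cost is now known up to constant factors. Under a bandwidth constraint it consists of weighted paths running through tubes. Under a constraint on width, fill or work, it consists of trees attached to coarse grids.

The results also separate two ways in which a preconditioner can be easy to solve, both considered in [5]. If the ease comes from the pattern of $M$, linear fill is incompatible with a bounded condition number, even with auxiliary unknowns. If $M$ is given as a product $KK^T$, a triangular $K$ with $O(n)$ nonzeros can give a bounded condition number [10]. By Theorem 3, the sparsity of such a factor must come from cancellation that the pattern of $M$ does not reveal.

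Our lower bounds concern the condition number. They do not exclude faster conjugate gradient convergence through clustering of eigenvalues, and the corresponding question for actual iteration counts is not settled here.

## References:

[1] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen and S. Toledo, "Support-Graph Preconditioners," *SIAM J. Matrix Anal. Appl. 27,* 930-951, 2006.

[2] S. Eisenstat, J. Lewis and M. Schultz, "Optimal Block Diagonal Scaling of Block 2-Cyclic Matrices," *Lin. Alg. Appl. 44,* 181-186, 1982.

[3] G. E. Forsythe and E. G. Straus, "On Best Conditioned Matrices," *Proc. Amer. Math. Soc. 6,* 340-345, 1955.

[4] A. George, "Nested Dissection of a Regular Finite Element Mesh," *SIAM J. Numer. Anal. 10,* 345-363, 1973.

[5] A. Greenbaum and G. H. Rodrigue, "Optimal Preconditioners of a Given Sparsity Pattern," Technical Report 431, Courant Institute, New York University, 1989.

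[6] K. D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems,* Ph.D. thesis, Carnegie Mellon University, 1996.

[7] A. J. Hoffman, M. S. Martin and D. J. Rose, "Complexity Bounds for Regular Finite Difference and Finite Element Grids," *SIAM J. Numer. Anal. 10,* 364-369, 1973.

[8] A. N. Kolmogorov and Ya. M. Barzdin, "On the Realization of Networks in Three-Dimensional Space," *Problemy Kibernetiki 19,* 261-268, 1967.

[9] I. Koutis and G. L. Miller, "Graph Partitioning into Isolated, High Conductance Clusters: Theory, Computation and Applications to Preconditioning," *Proc. 20th ACM SPAA,* 2008.

[10] Y. T. Lee, R. Peng and D. A. Spielman, "Sparsified Cholesky Solvers for SDD Linear Systems," arXiv:1506.08204, 2015.

[11] R. J. Lipton, D. J. Rose and R. E. Tarjan, "Generalized Nested Dissection," *SIAM J. Numer. Anal. 16,* 346-358, 1979.

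[12] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing Families I: Bipartite Ramanujan Graphs of All Degrees," *Ann. of Math. 182,* 307-325, 2015.

[13] G. L. Miller and P. C. Richter, "Lower Bounds for Graph Embeddings and Combinatorial Preconditioners," *Proc. 16th ACM SPAA,* 2004.

[14] D. J. Rose, R. E. Tarjan and G. S. Lueker, "Algorithmic Aspects of Vertex Elimination on Graphs," *SIAM J. Comput. 5,* 266-283, 1976.

[15] D. A. Spielman and S.-H. Teng, "Solving Sparse, Symmetric, Diagonally-Dominant Linear Systems in Time $O(m^{1.31})$," *Proc. 44th IEEE FOCS,* 2003.

[16] D. A. Spielman and S.-H. Teng, "Nearly Linear Time Algorithms for Preconditioning and Solving Symmetric, Diagonally Dominant Linear Systems," *SIAM J. Matrix Anal. Appl. 35,* 835-885, 2014.

[17] H. Yserentant, "On the Multi-level Splitting of Finite Element Spaces," *Numer. Math. 49,* 379-412, 1986.
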